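# The Price of Untying the Weights of a Denoising Autoencoder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the denoising of a balanced mixture of two isotropic Gaussians with opposite means. Each training sample comes with one noisy copy, and the sample size is proportional to the dimension. We prove a closed-form lower bound on the test error of autoencoders with a scalar skip connection and untied weights. It holds at every global minimizer of the ridge-regularized empirical risk when the first and last hidden layers have bounded width, with any uniformly Lipschitz network between them. It also holds at any width for training that is equivariant under separate input and output rotations, provided the skip is frozen at its optimal value. For that class of learners the bound is exact. It exceeds the Bayes error whenever the cluster mean is learnable. With suitable weight decay, the tied one-unit autoencoder of Cui and Zdeborová goes below the bound in explicit regimes, including one where none of these untied networks improves on a rescaling of the input.

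## Introduction

Cui and Zdeborová [1] computed, by the replica method, the test error of a narrow denoising autoencoder (DAE) [2] with tied weights and a skip connection. An obvious way to try to improve on their network is to enlarge it: untie the weights, add layers, or learn the activation. In their Appendix A they report that untying instead made the test error worse. They suggest local minima as the cause, and leave the analysis of untied networks open.

We show that untying has a statistical cost that perfect optimization cannot remove. At the optimal skip strength, the input of the network and the residual it must predict are two views of the clean sample with *independent* noises. Nothing tells an untied network that the two views share a coordinate system. It must therefore estimate the cluster mean twice, each time from part of the signal. A tied network can pool the views.

### Main contributions

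All results concern the binary isotropic mixture of [1, Example 1], with one noise draw per training sample and $n/d\to\alpha$.

- We lower bound the test error of every global minimizer, and every near-minimizer, of the empirical risk of an untied DAE with a trained skip. The outer hidden layers have bounded width, their outer weights carry weight decay, and the map between them ranges over any uniformly Lipschitz class. Replica symmetry is not assumed.
- With the skip frozen at its optimal value, the same bound holds for all rotation-equivariant learners, including stochastic gradient descent (SGD) at any width and depth. One equivariant learner attains it. The threshold sample size is up to twice the Bayes threshold.
- Tied DAEs with suitable weight decay break the bound. For every $\alpha$, there are mixtures and noise levels where a tied linear unit improves on rescaling and none of the untied learners above does. For tight clusters, at one particular noise level, a tied tanh unit is asymptotically Bayes-optimal while the untied improvement vanishes.

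### Related works

*Theory of autoencoders.* With unlimited data, tying can hurt reconstruction [3] or cost nothing [4]. For linear DAEs, [5] shows that a skip connection cancels part of the signal and weakens alignment. Replica analyses following [1] treat tied DAEs with few samples and distant clusters [6], structure invisible to PCA [7], and masking [8]. Rigorous asymptotics for non-convex single-index risks are known under a stability condition [9, 10]. Our bound is one-sided, but it needs no such condition and is uniform over architectures. We know of no earlier bound of this kind for untied DAEs.

*Lower bounds from symmetry.* Equivariance arguments appear in [11–13], and [14] proves an advantage of weight sharing in multi-index models. The symmetry used here is created by the skip connection, and it is only approximate when the skip is trained. We handle this by showing that near-minimizers are few, adapting an idea of Ding, Eldan and Zhai [15] for Gaussian fields.

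*Spiked matrix models.* Our reduction ends in a two-block spiked model. Its fixed-point equations are not new [16–18]. We need a version that survives $o(d)$ bits of side information, and we prove it by the usual perturbation and cavity arguments.

## 1. Setting

**Data model.** Fix $s,\gamma>0$ and $\Delta\in(0,1)$. A clean sample and its noisy copy are
$$x=y\mu+sz,\qquad \tilde x=\sqrt{1-\Delta}\,x+\sqrt\Delta\,\xi .$$
Here $y=\pm1$ is uniform, $z,\xi\sim\mathcal N(0,I_d)$, and all three are independent. The mean is $\mu=s\sqrt\gamma\,e$ for a unit vector $e$. The training set consists of $n$ independent pairs $(\tilde x_i,x_i)$. Put
$$\tau^2=s^2(1-\Delta)+\Delta,\qquad \beta=\frac{\Delta}{\tau^2},\qquad \kappa^2=s^2\beta,\qquad b_\star=\frac{s^2\sqrt{1-\Delta}}{\tau^2}.$$
The number $b_\star$ is the skip strength found in [1]. Define
$$u=\frac{\tilde x}{\tau}=\sqrt{1-\beta}\,\frac xs+\sqrt\beta\,\xi,\qquad v=\frac{x-b_\star\tilde x}{\kappa}=\sqrt\beta\,\frac xs-\sqrt{1-\beta}\,\xi .$$
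This is an orthogonal transformation of $(x/s,\xi)$. Hence, with $a_1=(1-\beta)\gamma$ and $a_2=\beta\gamma$,
$$u=\sqrt{a_1}\,ye+g_1,\qquad v=\sqrt{a_2}\,ye+g_2,\tag{1}$$
where $g_1,g_2$ are independent standard Gaussian vectors. Let $X_1,X_2\in\mathbb R^{n\times d}$ have rows $u_i$ and $v_i$.

**DAE models.** An untied DAE is
$$f(\tilde x)=b\tilde x+V\psi(W^\top\tilde x),\qquad W,V\in\mathbb R^{d\times p},\quad\psi\in\Psi,\tag{2}$$
where $\Psi$ is a class of maps $\mathbb R^p\to\mathbb R^p$. Its empirical risk is
$$\mathcal R=\sum_{i\le n}\|x_i-f(\tilde x_i)\|^2+\lambda d\,(\|W\|^2+\|V\|^2)+\mathrm{pen}(\psi),\tag{3}$$
where $\mathrm{pen}$ is any penalty with infimum $0$. Unmarked matrix norms are Frobenius norms.

The tied one-unit DAE is $f(\tilde x)=b\tilde x+w\,\sigma(w\cdot\tilde x)$, with penalty $\lambda d\|w\|^2$. This is the model of [1], whose weight is $\sqrt d\,w$ and whose regularization strength is $2\lambda$.

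In both models $b$ is trained. A *near-minimizer* is any choice of parameters with risk within $o_P(d)$ of the infimum.

**Learning metrics.** Let $\mathrm{mse}(f)=\mathbb E\|x-f(\tilde x)\|^2$ on a fresh pair, and let $\mathrm{mse}_\circ$ be the error of $\tilde x\mapsto b_\star\tilde x$. The *gain* of $f$ is
$$\mathcal G(f)=\frac{\mathrm{mse}_\circ-\mathrm{mse}(f)}{\kappa^2}.$$
Up to sign and scale, this is the quantity plotted in [1]. Any denoiser can be written as $f(\tilde x)=b_\star\tilde x+\kappa N(\tilde x/\tau)$. By (1), its gain is $\Gamma(N;e,e)$, where
$$\Gamma(N;e_1,e_2)=\mathbb E\big[2\sqrt{a_2}\,y\,e_2\cdot N(u)-\|N(u)\|^2\big],\qquad u=\sqrt{a_1}\,ye_1+g_1 .\tag{4}$$

**High-dimensional limit.** We let $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$ and the other scalar parameters fixed. Constants $c,C$ do not depend on $d$.

## 2. Asymptotic limits for untied DAEs

We consider two kinds of learner.

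**Assumption 2.1 (risk minimization).** The denoiser $\hat f$ is a near-minimizer of (3), with $p$ and $\lambda>0$ fixed. For a fixed $L$, every $\psi\in\Psi$ is $L$-Lipschitz and has $\|\psi(0)\|\le L$.

This allows ReLU, learned activations, bounded biases and inner layers of any width. Both $\Psi$ and $\mathrm{pen}$ may depend on $d$.

**Assumption 2.2 (equivariant training).** The denoiser is $\hat f=b_\star\tilde x+\kappa\hat N(\tilde x/\tau)$, where $\hat N$ is a possibly randomized function of $(X_1,X_2)$. For all orthogonal $O_1,O_2$, the output on $(X_1O_1^\top,X_2O_2^\top)$ has the law of $O_2\hat N(O_1^\top\,\cdot)$.

This covers SGD on the squared loss, with momentum and weight decay, when the skip is frozen at $b_\star$. The first and last layers must be dense and untied, with i.i.d. centered Gaussian initialization and any output bias initialized at zero. The two rotations then act as isometries of parameter space that preserve the initial law. Width, depth and training time are unrestricted. Coordinate-wise methods such as Adam are covered only through Assumption 2.1.

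Let $T(z)=\mathbb E\tanh(z+\sqrt z\,Z)$ with $Z\sim\mathcal N(0,1)$. Let $(t,q_1,q_2)$ be the solution with largest $t\in[0,1]$ of
$$t=T(q_1+q_2),\qquad q_\ell=\frac{\alpha t\,a_\ell^2}{1+\alpha t\,a_\ell}.\tag{5}$$
Let $(t_B,q_B)$ be the largest solution of the same system with a single block $a=\gamma$. Define
$$\mathcal G_{\rm unt}=q_2\,T(q_1),\qquad \mathcal G_{\rm Bayes}=\beta q_B\,T\big((1-\beta)q_B\big).$$

**Theorem 2.3 (lower bound for untied DAEs).** Under Assumption 2.1 or Assumption 2.2, for any direction $e$,
$$\mathrm{mse}(\hat f)\ \ge\ \mathrm{mse}_\circ-\kappa^2\,\mathcal G_{\rm unt}-o_P(1).$$

Since $\mathcal G\le a_2$ always, the bound also holds in expectation over the training set.

**Theorem 2.4 (sharpness).**

(a) Some learner satisfying Assumption 2.2 outputs an untied one-unit tanh DAE whose gain tends to $\mathcal G_{\rm unt}$ in probability.

(b) If $e$ is uniform on the sphere, every learner has gain at most $\mathcal G_{\rm Bayes}+o_P(1)$, and some learner attains this value.

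The learner in (a) is built from a posterior mean. We do not claim that risk minimization attains the bound. Part (b) serves as a baseline and is essentially known [16, 17].

**Corollary 2.5 (cost of untying).**

(a) $\mathcal G_{\rm unt}>0$ if and only if $\alpha\gamma^2\big(\beta^2+(1-\beta)^2\big)>1$, whereas $\mathcal G_{\rm Bayes}>0$ if and only if $\alpha\gamma^2>1$.

(b) If $\alpha\gamma^2>1$, then $\mathcal G_{\rm unt}<\mathcal G_{\rm Bayes}$.

(c) $\mathcal G_{\rm unt}\le\alpha a_1^2\,\min(a_2,\alpha a_2^2)$.

Equation (5) has a simple reading. The ratio $q_\ell/a_\ell$ is a squared cosine similarity with $\mu$, and for given $t$ it depends only on $\alpha a_\ell$. The encoder therefore learns as if from $(1-\beta)n$ clean samples, and the decoder as if from $\beta n$. For $s^2=0.09$ and $\Delta=1/2$, as in [1, Fig. 1], the encoder's share is about $8\%$.

## 3. The role of weight tying

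We now show that risk minimization with tied weights can exceed $\mathcal G_{\rm unt}$.

**A linear unit.** Let $m_0\in(0,1)$ be the positive root of
$$(1+\alpha\gamma)m^2+2\alpha\gamma\sqrt{\beta(1-\beta)}\,m=1 .$$

**Theorem 3.1.** Take $\sigma(z)=z$, and suppose that
$$\alpha m_0^2\left[\frac1{(1-m_0)^2}+\frac1{(1+m_0)^2}\right]<1.\tag{6}$$
There are $c>0$ and an interval of values $\lambda>0$, both independent of $d$, for which every near-minimizer of the tied risk has $\mathcal G\ge c\,\beta(1-\beta)$ with probability tending to one. If $\alpha\gamma(\gamma-2)>4$, then (6) holds for every $\Delta$, and $c$ can be taken to depend only on $\alpha,\gamma$.

*Example 1: a phase where only the tied network learns.* Take $\Delta=s^2/(1+s^2)$, so that $\beta=1/2$. Then $m_0=1/(1+\alpha\gamma)$, and (6) reads
$$\frac1{\alpha\gamma^2}+\frac{\alpha}{(2+\alpha\gamma)^2}<1 .$$
This holds at $\alpha\gamma^2=2$, because the second term is smaller than the first. So for every $\alpha$ there is an interval of $\gamma$ on which the tied gain is positive and $\mathcal G_{\rm unt}=0$. For $\alpha=1$ the interval contains $[1.06,\sqrt2]$, while the Bayes threshold is $\gamma=1$.

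*Example 2: the mixture of [1, Fig. 1].* Here $\alpha=1$ and $\gamma=100/9$. With tuned weight decay, the tied gain is at least $c\beta(1-\beta)$. By Corollary 2.5(c), $\mathcal G_{\rm unt}\le C\beta^2(1-\beta)^2$. The ratio diverges both as $\Delta\to0$ and as $\Delta\to1$.

**A tanh unit.** For tight clusters the entire learning curve can be computed.

**Theorem 3.2.** Take $\sigma=\tanh$ and $\|\mu\|=1$. Fix $\Delta$ and $\omega>0$, and set $\alpha=\omega s^2$, $\lambda=s^2$ and $q=\omega/(1+\omega)$. Let $d\to\infty$ and then $s\to0$. Every near-minimizer of the tied risk satisfies, in probability,
$$\mathrm{mse}_\circ-\mathrm{mse}(\hat f)\to q\,\mathbb E[2\tanh Z-\tanh^2Z],\qquad Z\sim\mathcal N\big(q\sqrt{1-\Delta},\,q\Delta\big).$$
In the same limit, $\kappa^2\mathcal G_{\rm unt}\to0$. At $\Delta=(\sqrt5-1)/2$, the tied limit equals $qT(q\Delta)$, which is also the limit of $\kappa^2\mathcal G_{\rm Bayes}$.

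At this noise level, the tied network obtains a constant improvement from $n=O(s^2d)$ samples. By Corollary 2.5(c), the untied learners need $n=\Omega(d)$.

## Conclusion

For the binary isotropic mixture, $\mathcal G_{\rm unt}$ limits what can be gained by untying and deepening the DAE of [1], under either training model. In the regimes of Section 3, tied networks beat the *global* minimizers of the untied risk. Local minima are therefore not needed for untying to hurt. We have not located the particular curves simulated in [1] (tanh, $\lambda=0.1$) relative to the bound.

The symmetry behind the bound is lost if the noise is resampled or the skip is held away from $b_\star$. Whether either change lets an untied network reach $\mathcal G_{\rm Bayes}$ remains open, as does the sharp bound for more general mixtures.

## References

1. H. Cui, L. Zdeborová. High-dimensional asymptotics of denoising autoencoders. arXiv:2305.11041.
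2. P. Vincent et al. Stacked denoising autoencoders. JMLR, 2010.
3. M. Refinetti, S. Goldt. The dynamics of representation learning in shallow, non-linear autoencoders. ICML, 2022.
4. A. Shevchenko, K. Kögler, H. Hassani, M. Mondelli. Fundamental limits of two-layer autoencoders, and achieving them with gradient methods. arXiv:2212.13468.
5. J. Ham, M. Fleissner, D. Ghoshdastidar. Impact of bottleneck layers and skip connections on the generalization of linear denoising autoencoders. arXiv:2505.24668.
6. H. Cui, F. Krzakala, E. Vanden-Eijnden, L. Zdeborová. Analysis of learning a flow-based generative model from limited sample complexity. arXiv:2310.03575.
7. V. Conde Mendes et al. A solvable high-dimensional model where nonlinear autoencoders learn structure invisible to PCA while test loss misaligns with generalization. arXiv:2602.10680.
8. J. Medina Moreira, L. Bardone, L. Zdeborová. The hidden advantage of mask resampling. arXiv:2610.01578.
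9. M. Vilucchio et al. Asymptotics of non-convex generalized linear models in high-dimensions. arXiv:2502.20003.
10. A. Montanari, B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.
11. A. Ng. Feature selection, L1 vs. L2 regularization, and rotational invariance. ICML, 2004.
12. Z. Li, Y. Zhang, S. Arora. Why are convolutional nets more sample-efficient than fully-connected nets? ICLR, 2021.
13. E. Abbe, E. Boix-Adserà. On the non-universality of deep learning: quantifying the cost of symmetry. NeurIPS, 2022.
14. J. Waber, V. Piccolo, Y. Dandi, F. Krzakala. Symmetry-aware feature learning. arXiv:2610.08420.
15. J. Ding, R. Eldan, A. Zhai. On multiple peaks and moderate deviations for the supremum of Gaussian field. Ann. Probab., 2015.
16. L. Miolane. Fundamental limits of low-rank matrix estimation: the non-symmetric case. 2017.
17. M. Lelarge, L. Miolane. Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. 2019.
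18. J. Behne, G. Reeves. Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. AISTATS, 2022.
19. Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. Inf. Inference, 2017.
20. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
21. A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.
22. J. Silverstein, S. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. J. Multivariate Anal., 1995.
23. Z. Fan, I. Johnstone. Tracy–Widom at each edge of real covariance and MANOVA estimators. Ann. Appl. Probab., 2022.

## Appendix A. The two-view model

For unit vectors $e_1,e_2$, let
$$X_\ell=\sqrt{a_\ell}\,ye_\ell^\top+G_\ell,\qquad \ell=1,2,\tag{7}$$
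where $y\in\{\pm1\}^n$ is uniform and $G_1,G_2$ are independent standard Gaussian matrices. Write $X=(X_1,X_2)$. The training set is the case $e_1=e_2$.

**Proposition A.1.** Let $e_1,e_2$ be independent and uniform on the sphere.

(a) For any list of $e^{o(d)}$ maps $N_j$, computed from $X$ and independent randomness, $\max_j\Gamma(N_j;e_1,e_2)\le\mathcal G_{\rm unt}+o_P(1)$.

(b) An equivariant rule outputs a map $N(u)=w_2\tanh(w_1\cdot u)$ with $\Gamma\to\mathcal G_{\rm unt}$ in probability.

We use the following facts about $T$ [19]. It is concave and strictly increasing, with $T(0)=0$, $T'(0)=1$ and $T(\infty)=1$. Also $T(z)=\mathbb E\tanh^2(z+\sqrt zZ)$, the second moment of the posterior mean of a uniform sign observed at signal-to-noise ratio $z$.

### A.1 Two standard lemmas

**Lemma A.2.** Let $S$ be a random vector with finite second moment, and let $\mathcal D,J$ be observations. Let $Y_\eta=\eta S+B_\eta$, with $B$ a Brownian motion independent of $(S,\mathcal D,J)$. Let $\hat S_\eta,C_\eta$ be the mean and covariance of $S$ given $(\mathcal D,Y_\eta)$. Then

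(i) $\int_0^\infty\mathbb E\|C_\eta\|^2d\eta\le\mathbb E\|S\|^2$;

(ii) $\int_0^\infty\mathbb E\|\mathbb E[S|\mathcal D,Y_\eta,J]-\hat S_\eta\|^2d\eta\le2I(S;J|\mathcal D)$.

*Proof.* The martingale $\hat S_\eta$ satisfies $d\hat S_\eta=C_\eta\,d\tilde B_\eta$, where $\tilde B$ is the innovation Brownian motion [21]. This gives (i).

The integrand in (ii) is a difference of two minimum mean-square errors. By the I-MMSE formula [20], half of its integral up to $\eta$ equals
$$I(S;Y_\eta|\mathcal D)-I(S;Y_\eta|\mathcal D,J)=I(J;Y_\eta|\mathcal D)\le I(J;S|\mathcal D).\qquad\square$$

**Lemma A.3.** If a law $\pi$ has mean $\bar v$ and covariance $C$, then for every $K>0$,
$$\|\pi*\mathcal N(0,I)-\mathcal N(\bar v,I)\|_{L^1}\le\frac{2\operatorname{tr}C}{K^2}+e^{K^2/2}\|C\|^{1/2}.$$

*Proof.* Let $w,w'$ be independent centered draws from $\pi$. The likelihood ratio minus one is $\mathbb E_w[e^{w\cdot g-\|w\|^2/2}-1]$, with $g$ standard Gaussian. The part with $\|w\|>K$ has $L^1$ norm at most $2\operatorname{tr}C/K^2$. The rest has squared $L^2$ norm
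$$\mathbb E\big[(e^{w\cdot w'}-1)\mathbf 1_{\|w\|,\|w'\|\le K}\big]\le e^{K^2}\,\mathbb E|w\cdot w'|\le e^{K^2}\|C\|.\qquad\square$$

For a scalar signal with a fixed square-integrable law, the minimum mean-square error is uniformly continuous in the joint law under total variation. This follows by clipping the signal and the estimator.

### A.2 Posterior overlaps

**Gaussian prior.** Replace $\sqrt{a_\ell}\,e_\ell$ in (7) by independent $\theta_\ell\sim\mathcal N(0,a_\ell I/d)$, and set $e_\ell=\theta_\ell/\|\theta_\ell\|$ and $\theta=(\theta_1,\theta_2)$. By convexity, the relative entropy of the original law of $(e_1,e_2,X)$ with respect to the new one is at most
$$\frac n2\sum_\ell\mathbb E\big(\|\theta_\ell\|-\sqrt{a_\ell}\big)^2=O(1).$$
Events of vanishing probability under the new law thus have vanishing probability under the original one. We work with the new law, keeping definition (4) of $\Gamma$.

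**Side channels.** Observe in addition $S_0=y$, $S_1=\sqrt d\,\theta_1$ and $S_2=\sqrt d\,\theta_2$ through independent channels $Y^0,Y^1,Y^2$ as in Lemma A.2, with strengths $\eta\in(0,\bar\eta)^3$. Let $\mathcal D_\eta$ collect these observations and $X$. Hats denote posterior means given $\mathcal D_\eta$.

Each error term below vanishes after integration over $\eta$, and hence for almost every $\eta$ along a subsequence. Our conclusions can be checked along subsequences, so we fix such an $\eta$.

Lemma A.2(i) gives
$$\mathbb E\|\mathrm{Cov}(y)\|^2=o(d^2),\qquad\mathbb E\|\mathrm{Cov}(\theta)\|^2=o(1).\tag{8}$$
For off-diagonal blocks we used the Cauchy–Schwarz bound $\|\mathrm{Cov}(A,B)\|^2\le\|\mathrm{Cov}A\|\,\|\mathrm{Cov}B\|$. The lemma allows any base observation, so (8) also holds with a row or column deleted, or with extra information added.

**Concentration.** We claim that $\|\hat S_j\|^2/d$ concentrates around its mean in $L^1$. Let
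$$F=\log\mathbb E_{y',\theta'}\exp\Big(\langle X,y'\theta'^\top\rangle-\tfrac n2\|\theta'\|^2+\sum_j\big(Y^j\cdot S'_j-\tfrac{\eta_j}2\|S'_j\|^2\big)\Big),$$
where primed variables follow the prior. By sign symmetry, the law of $F$ given $y$ does not depend on $y$. As a function of the underlying standard Gaussians, $F$ has expected squared gradient $O(d)$. The Poincaré inequality gives $\operatorname{Var}F=O(d)$.

As $\eta_j$ varies, $dF=\hat S_j\cdot d\tilde B+\frac12\|\hat S_j\|^2d\eta_j$. With $h=d^{-1/4}$, the average of $\|\hat S_j\|^2$ over $[\eta_j,\eta_j+h]$ therefore has standard deviation $O(d^{3/4})$.

Since $\hat S_j$ is a martingale, this average differs in $L^1$ from the value at $\eta_j$ by at most $C\sqrt{dD}$, where $D$ is the increase of $\mathbb E\|\hat S_j\|^2$ over the interval. Finally $\int D\,d\eta_j\le Chd$, which proves the claim.

**Cavity equations.** Put $t^{(d)}=\mathbb E\|\hat y\|^2/n$ and $q_\ell^{(d)}=\mathbb E\|\hat\theta_\ell\|^2$.

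Delete the first row of $X$ and the side observation of $y_1$. These carry $O(1)$ information about $\theta$, so by Lemma A.2(ii) the posterior mean of $\theta$ changes by $o(1)$. Given the remaining data, $y_1$ is uniform and independent of $\theta$. By (8) and Lemma A.3, the deleted row is asymptotically a Gaussian observation of $y_1$ at signal-to-noise ratio $q_1^{(d)}+q_2^{(d)}$. By exchangeability,
$$t^{(d)}=T\big(q_1^{(d)}+q_2^{(d)}+\eta_0\big)+o(1).$$

Next delete one column of $X_\ell$ and the corresponding side observation. They carry $O(1)$ information about $y$. By the same lemmas, the column is asymptotically a Gaussian observation of an $\mathcal N(0,a_\ell)$ coordinate of $S_\ell$, at signal-to-noise ratio $\alpha t^{(d)}$. Thus
$$q_\ell^{(d)}=\frac{a_\ell^2(\alpha t^{(d)}+\eta_\ell)}{1+a_\ell(\alpha t^{(d)}+\eta_\ell)}+o(1).$$

The resulting map of $t$ is increasing, concave and positive at $0$. It has a unique fixed point $t(\eta)$, with associated values $q_\ell(\eta)$. These dominate the largest solution of (5) and converge to it as $\eta\to0$. We have shown that, in $L^1$,
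$$\|\hat y\|^2/n\to t(\eta),\qquad\|\hat\theta_\ell\|^2\to q_\ell(\eta).\tag{9}$$

### A.3 Proof of Proposition A.1(a)

We may condition on the auxiliary randomness. Fix $\delta>0$. Let $J$ be the first index with $\Gamma(N_J)>\mathcal G_{\rm unt}+\delta$, and let $J=0$ if there is none. The entropy of $J$ is $o(d)$.

Let $\mathcal F=\sigma(\mathcal D_\eta,J)$, and let $(y_0,u)$ be a test pair as in (4). On $\{J\ne0\}$, completing the square gives
$$\mathcal G_{\rm unt}+\delta\le\mathbb E[\Gamma(N_J)|\mathcal F]\le\mathbb E\Big[\big\|\mathbb E[\sqrt{a_2}\,y_0e_2|\mathcal F,u]\big\|^2\,\Big|\,\mathcal F\Big].\tag{10}$$

The triple $(J,y_0,u)$ carries at most $H(J)+a_1/2=o(d)$ information about $\theta$. Also $\mathbb E\|\sqrt{a_\ell}\,e_\ell-\theta_\ell\|^2\to0$. Lemma A.2(ii) therefore gives, in $L^2$,
$$\mathbb E[\sqrt{a_2}\,e_2|\mathcal F,u,y_0]=\hat\theta_2+o(1),\qquad\mathbb E[\sqrt{a_1}\,e_1|\mathcal F]=\hat\theta_1+o(1).$$
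By the first relation, the inner expectation in (10) is $\hat\theta_2\,\mathbb E[y_0|\mathcal F,u]+o(1)$. By the second, together with (8) and Lemma A.3, the law of $(y_0,u)$ given $\mathcal F$ is close in total variation to that of $(y_0,y_0\hat\theta_1+g_1)$.

By (9), the right side of (10) thus tends in probability to $q_2(\eta)T(q_1(\eta))$. For small $\bar\eta$ this is less than $\mathcal G_{\rm unt}+\delta$. Hence $\mathbb P(J\ne0)\to0$. $\square$

### A.4 Proof of Proposition A.1(b)

If $t=0$, take $N=0$. Otherwise let $A=y\theta^\top$ and $\bar q=q_1+q_2$. By (8) and (9),
$$\mathbb E\big\|\mathbb E[A|\mathcal D_\eta]-\hat y\hat\theta^\top\big\|^2=o(n),\qquad\tfrac1n\mathbb E\big\|\mathbb E[A|\mathcal D_\eta]\big\|^2\to t(\eta)\bar q(\eta).\tag{11}$$

We must remove the side channels. Let $X^\chi=\sqrt\chi A+G$, and let $t_\chi,\bar q_\chi$ correspond to (5) with $\chi a_\ell$ in place of $a_\ell$. Strict concavity of the map in (5) gives $t_\chi\bar q_\chi\uparrow t\bar q$ as $\chi\uparrow1$. Integrating the errors over $\chi$ as well, (11) gives, for almost every $\chi\le1$,
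$$\liminf\tfrac1n\mathbb E\big\|\mathbb E[A|X^\chi,Y]\big\|^2\ge t_\chi\bar q_\chi .$$

Apply Lemma A.2(ii) to the signal $A$, with channel strength $\chi$ and $J=Y$. Here $I(A;Y)\le C\bar\eta d$. Average over $\chi\in[1-\epsilon,1]$, and use that $\mathbb E\|\mathbb E[A|X^\chi]\|^2$ increases with $\chi$. This yields
$$\liminf\tfrac1n\mathbb E\big\|\mathbb E[A|X]\big\|^2\ge t_{1-\epsilon}\,\bar q_{1-\epsilon}-C\bar\eta/\epsilon .$$
Letting $\bar\eta\to0$ and then $\epsilon\to0$, the left side is at least $t\bar q$. By Pythagoras and (11),
$$\limsup\tfrac1n\mathbb E\big\|\mathbb E[A|X]-\hat y\hat\theta^\top\big\|^2\le t(\eta)\bar q(\eta)-t\bar q,$$
which vanishes as $\eta\to0$.

Let $(w_1,w_2)$ be a top right singular vector of $\mathbb E[A|X]$, scaled to squared norm $\bar q$, with ties broken uniformly. It equals $\pm\hat\theta$ up to an error that vanishes in probability as $d\to\infty$ and then $\eta\to0$. By (8), $\theta_\ell\cdot\hat\theta_\ell=\|\hat\theta_\ell\|^2+o_P(1)$. So, up to a common sign, both $\|w_\ell\|^2$ and $w_\ell\cdot\theta_\ell$ tend to $q_\ell$.

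The sign does not affect $N$, and $\Gamma\to q_2\big(2T(q_1)-T(q_1)\big)=\mathcal G_{\rm unt}$. The rule is equivariant because the prior is rotation invariant. $\square$

## Appendix B. Derivation of the results of Section 2

### B.1 Equivariant learners

Under Assumption 2.2, the law of $\Gamma(\hat N;e_1,e_2)$ in model (7) does not depend on $(e_1,e_2)$. We may therefore replace $(e,e)$ by an independent uniform pair. Proposition A.1 then gives Theorem 2.3 for these learners, and Theorem 2.4(a).

For Theorem 2.4(b), the training set is equivalent to the clean samples together with independent noise. Appendix A applies unchanged to the single block $\theta$ with $a=\gamma$. In the test step, $\theta_1,\theta_2$ become $\sqrt{1-\beta}\,\theta$ and $\sqrt\beta\,\theta$, so $q_1,q_2$ become $(1-\beta)q_B$ and $\beta q_B$.

### B.2 Freezing the skip connection

Write $\vartheta$ for all parameters other than $b$.

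**Lemma B.1.** Let $(b,\vartheta)$ be a near-minimizer, either under Assumption 2.1 or for the tied model with Lipschitz $\sigma$ and $\lambda>0$. Then $\vartheta$ is a near-minimizer of $\mathcal R(b_\star,\cdot)$, and replacing $b$ by $b_\star$ changes the test error by $o_P(1)$.

*Proof.* Put $\tilde X=\tau X_1$, $R=\kappa X_2$ and $\delta=b-b_\star$. Let $A$ be the $n\times d$ matrix of bottleneck outputs, which has rank at most $p$. With $\delta_\vartheta=\langle\tilde X,R-A\rangle/\|\tilde X\|^2$,
$$\mathcal R(b,\vartheta)=\mathcal R(b_\star,\vartheta)+\|\tilde X\|^2(\delta-\delta_\vartheta)^2-\|\tilde X\|^2\delta_\vartheta^2.\tag{12}$$
With high probability, $\|\tilde X\|^2\asymp d^2$ and $\|\tilde X\|_{\rm op},\|R\|_{\rm op}\le C\sqrt d$. Moreover $\langle\tilde X,R\rangle=O_P(d)$ by (1). Hence, uniformly in $\vartheta$,
$$\|\tilde X\|^2\delta_\vartheta^2\le O_P(1)\,(1+\|A\|^2/d).$$
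The rank bound also gives
$$\mathcal R(b_\star,\vartheta)-\|R\|^2\ge\|A\|^2-C\sqrt d\,\|A\|+\text{penalties}.\tag{13}$$

Since $\inf\mathcal R(b_\star,\cdot)\le\|R\|^2$, a near-minimizer has $\|A\|^2=O(d)$ and bounded weights. The last term of (12) is then $O_P(1)$. This proves the first claim and shows that $\delta=o_P(d^{-1/2})$. The test error changes by $O(d\delta^2+|\delta|)=o_P(1)$. $\square$

### B.3 Near-minimizers are few

Rescale the weights so that the untied network is $N(u)=U_2\psi(U_1^\top u)$. Let $\Phi=\psi(X_1U_1)\in\mathbb R^{n\times p}$, with $\psi$ applied to each row. Up to a constant, $\mathcal R(b_\star,\cdot)/\kappa^2$ equals
$$\mathcal L_X=-2\langle X_2U_2,\Phi\rangle+\frac{\mathrm{pen}(\psi)}{\kappa^2}+d\sum_{\ell}\operatorname{tr}(\Lambda_\ell U_\ell^\top U_\ell),$$
where $\Lambda_1=\lambda(\tau\kappa)^{-2}I$ and $\Lambda_2=\lambda I+\Phi^\top\Phi/d$.

Given $\epsilon_d\downarrow0$, let $\mathcal S=\{\vartheta:\mathcal L_X<\inf\mathcal L_X+\epsilon_dd\}$. Measure distances between parameters by
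$$\|U_1-U_1'\|+\|U_2-U_2'\|+\sup_z\frac{\|\psi(z)-\psi'(z)\|}{1+\|z\|^2}.\tag{14}$$
The set of tuples $(U_1,U_2,\psi,\mathrm{pen}(\psi))$ is separable, so infima, suprema and nets can be taken over a countable subset.

**Lemma B.2.** In model (7), for every fixed $\rho>0$, the logarithm of the $\rho$-covering number of $\mathcal S$ is $o_P(d)$.

*Proof.* We perturb the data without changing its law, in a way that preserves all preactivations. If $\mathcal S$ were large, this would lower the infimum.

*Step 1: the coupling.* Condition on $y$, $e_\ell$ and $X_\ell e_\ell$. The restriction of $X_\ell$ to $e_\ell^\perp$ is a standard Gaussian matrix. Append $4d$ independent Gaussian rows, which the loss ignores, and call the result $H_\ell$.

Let $\mathcal E$ be the event that $\|X_\ell\|_{\rm op}\le C\sqrt d$ and all singular values of $H_\ell$ lie in $[\sqrt d/2,C\sqrt d]$, for both $\ell$. Its probability tends to one.

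Drop the index $\ell$, and write the polar decomposition $H=QP$. The factors are independent. For a small fixed $\epsilon$ and an independent copy $H'$ of $H$, put
$$H^\epsilon=\sqrt{1-\epsilon^2}\,H+\epsilon H',\qquad P'=(H^{\epsilon\top}H^\epsilon)^{1/2}.$$
By left rotation invariance of $H'$, the law of $P'$ given $H$ depends only on $P$. So $P'$ is independent of $Q$ and has the law of $P$. Thus $QP'$ is standard Gaussian. Substituting it for $H$ in both views produces data $X'$ with the same law as $X$.

*Step 2: the change in the loss.* Let $U^\perp$ be the part of $U$ orthogonal to $e$. Define $\vartheta'$ by replacing $U^\perp$ with $P'^{-1}PU^\perp$ in both views. Then $X_\ell'U_\ell'=X_\ell U_\ell$, so $\Phi$ and $\Lambda_\ell$ are unchanged. With $M_\ell=U_\ell^\perp\Lambda_\ell U_\ell^{\perp\top}$,
$$\mathcal L_{X'}(\vartheta')-\mathcal L_X(\vartheta)=d\sum_\ell\operatorname{tr}\big[(P_\ell P_\ell'^{-2}P_\ell-I)M_\ell\big].$$

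On $\mathcal E$, inequality (13) gives $\operatorname{tr}M_\ell\le C$ and $\|U_\ell\|\le C$ throughout $\mathcal S$. If also $\|H'\|_{\rm op}\le C\sqrt d$, then in operator norm
$$P^{-1}P'^2P^{-1}=I+\epsilon\big(Q^\top H'P^{-1}+P^{-1}H'^\top Q\big)+O(\epsilon^2).$$
Invert this expansion and set $Z(\vartheta)=\sum_\ell\langle H'_\ell,Q_\ell M_\ell P_\ell^{-1}\rangle$. We obtain
$$\frac{\inf\mathcal L_{X'}}d\le\frac{\inf\mathcal L_X}d+\epsilon_d-2\epsilon\sup_{\mathcal S}Z+C\epsilon^2.\tag{15}$$

*Step 3: Gaussian width.* The two normalized infima in (15) have the same law. By (13), both lie in $[-C,0]$ with probability tending to one. On $\mathcal E$ we have $\sup_{\mathcal S}|Z|\le C\max_\ell\|H'_\ell\|_{\rm op}/\sqrt d$, so exceptional events contribute $o(1)$ to expectations. Clipping the infima to $[-C,0]$ and taking expectations gives
$$\limsup_d\,\mathbb E\big[\mathbf 1_{\mathcal E}\sup_{\mathcal S}Z\big]\le C\epsilon .$$
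The left side does not depend on $\epsilon$. Hence the nonnegative quantity $\mathbb E_{H'}\sup_{\mathcal S}Z$ tends to zero in probability.

*Step 4: covering.* Given everything except $H'$, the process $Z$ is centered Gaussian. On $\mathcal E$, its canonical metric is at least $c/\sqrt d$ times the Frobenius distance between pairs $(M_1,M_2)$. By Sudakov's minoration, for every fixed $r>0$ these pairs admit an $r$-net, chosen among them, of size $e^{o_P(d)}$.

Suppose $\|M_\ell-\tilde M_\ell\|\le r$, and let $\Pi$ project onto the kernel of $\tilde M_\ell$. Since $\Lambda_\ell\succeq cI$ and $M_\ell$ has rank at most $p$,
$$c\|\Pi U_\ell^\perp\|^2\le\operatorname{tr}(\Pi M_\ell\Pi)\le\sqrt p\,r .$$
So $U_\ell$ lies within $C\sqrt r$ of a bounded matrix whose columns belong to the span of $e_\ell$ and the range of $\tilde M_\ell$. That span has dimension at most $p+1$.

Finally, the $L$-Lipschitz maps with $\|\psi(0)\|\le L$ form a compact set for (14), by Arzelà–Ascoli. For $r$ small, each net point thus accounts for a bounded number of $\rho$-balls. $\square$

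### B.4 End of the derivation

*Theorem 2.3 under Assumption 2.1.* By Lemma B.1, we may set $b=b_\star$ and choose $\epsilon_d$ so that the trained parameters lie in $\mathcal S$ with probability tending to one.

Both $\mathcal L$ and $\Gamma$ are invariant under $(X_\ell,U_\ell,e_\ell)\mapsto(X_\ell O_\ell^\top,O_\ell U_\ell,O_\ell e_\ell)$. The law of $\sup_{\mathcal S}\Gamma$ therefore does not depend on $(e_1,e_2)$, and we take this pair independent and uniform.

The set $\mathcal S$ depends only on $X$. By Lemma B.2, a smallest $\rho$-net of $\mathcal S$ is, with probability tending to one, a list to which Proposition A.1(a) applies. Since $\mathbb E\|U^\top u\|^4\le C\|U\|^4$, the function $\Gamma$ is Lipschitz for (14) on bounded sets, uniformly in $d$. Hence
$$\sup_{\mathcal S}\Gamma\le\mathcal G_{\rm unt}+C\rho+o_P(1).$$
Let $\rho\to0$. $\square$

*Corollary 2.5.* The map of $t$ defined by (5) is strictly concave, vanishes at $0$, and has slope $\alpha\sum_\ell a_\ell^2$ there. This gives (a).

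For $t>0$, the ratio $\alpha ta/(1+\alpha ta)$ strictly increases with $a$. Thus $t\le t_B$, and when $t_B>0$ we get $q_1<(1-\beta)q_B$ and $q_2<\beta q_B$. This gives (b).

Part (c) follows from $T(z)\le z$ and $q_\ell\le\min(a_\ell,\alpha a_\ell^2)$. $\square$

## Appendix C. Derivation of Theorem 3.1

By Lemma B.1 we set $b=b_\star$. Put
$$\bar w=\frac w{\|w\|},\qquad k=\frac\tau\kappa\|w\|^2,\qquad\nu=\frac{\|X_1\bar w\|^2}d,\qquad M=\frac{X_1^\top X_2+X_2^\top X_1}d .$$
Up to a constant, the risk divided by $\kappa^2d$ is
$$\nu k^2-k\Big(\bar w^\top M\bar w-\frac\lambda{\tau\kappa}\Big).\tag{16}$$

**The top eigenvalue.** Stack the matrices $(X_1\pm X_2)/\sqrt2$. Write the result as $[z\;Z]$, where $z$ is the column along $e$. Then $M=[z\;Z]^\top D[z\;Z]/d$ with $D=\mathrm{diag}(I_n,-I_n)$, and $Z$ is standard Gaussian and independent of $z$.

Let $M_\perp=Z^\top DZ/d$, and define the strictly convex function
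$$\zeta(m)=\frac1m+\frac\alpha{1-m}-\frac\alpha{1+m},\qquad0<m<1,$$
with minimizer $m_c$. We use the Marchenko–Pastur law with signed weights, together with the absence of outliers [22, 23]. These state that, in probability,
$$\lambda_{\max}(M_\perp)\to\zeta(m_c),\qquad\tfrac1d\operatorname{tr}\big(\zeta(m)-M_\perp\big)^{-1}\to m\quad\text{for }0<m<m_c .$$

The Schur complement of $\zeta(m)-M$ in direction $e$ is $\zeta(m)-z^\top Bz/d$, where
$$B=D+\tfrac1dDZ\big(\zeta(m)-M_\perp\big)^{-1}Z^\top D$$
has bounded operator norm. By Sherman–Morrison, $B_{ii}\to D_{ii}/(1-D_{ii}m)$ in probability. Multiplying the rows of $[z\;Z]$ by independent signs leaves $M$ unchanged and preserves the independence of $z$ and $Z$. So the off-diagonal part of $z^\top Bz/d$ is $o_P(1)$.

The two halves of $z$ have second moments $1+(\sqrt{a_1}\pm\sqrt{a_2})^2/2$. The Schur complement therefore tends to
$$\frac1m-\alpha\gamma\,\frac{2\sqrt{\beta(1-\beta)}+m}{1-m^2}.$$
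This decreases strictly in $m$ and vanishes at $m_0$. Condition (6) says that $\zeta'(m_0)<0$, that is, $m_0<m_c$. Hence $\lambda_{\max}(M)\to\zeta(m_0)$, and the gap $\delta=\zeta(m_0)-\zeta(m_c)$ is positive.

**The minimizer.** Take $\lambda=\tau\kappa(\zeta(m_0)-\epsilon)$ with $0<\epsilon\le\delta/2$. The constants below depend only on $\alpha,\gamma$ and a lower bound on $\delta$.

Testing with the top eigenvector shows that the infimum of (16) is at most $-c\epsilon^2$. A near-minimizer therefore has
$$\bar w^\top M\bar w>\zeta(m_0)-\epsilon\ge\zeta(m_c)+\delta/2 .$$
On the other hand,
$$\bar w^\top M\bar w\le\lambda_{\max}(M_\perp)+3\|M\|_{\rm op}|\bar w\cdot e|,\qquad \bar w^\top M\bar w\le C\sqrt\nu .$$
It follows that $(\bar w\cdot e)^2\ge c$ and $\nu\ge c$. The bound $-c\epsilon^2$ on (16) then forces $c\epsilon\le k\le C\epsilon$.

By (4), the gain is
$$2k(\bar w\cdot e)^2\sqrt{a_1a_2}-k^2\big(1+a_1(\bar w\cdot e)^2\big).$$
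For a small constant $c_0$ and $\epsilon/\sqrt{a_1a_2}\in[c_0/2,c_0]$, this is at least $c\,a_1a_2=c\gamma^2\beta(1-\beta)$.

Finally, $m_0\le(1+\alpha\gamma)^{-1/2}$ for every $\beta$. At that value, (6) reads $\alpha\gamma(\gamma-2)>4$. Under this condition $\delta$ is bounded below uniformly in $\beta$. $\square$

## Appendix D. Derivation of Theorem 3.2

Again set $b=b_\star$ by Lemma B.1. Write $o_s$ for terms that vanish in probability as $d\to\infty$ and then $s\to0$. In this limit $\beta\to1$ and $\lambda d/n\to1/\omega$.

The residual matrix is $R=\beta y\mu^\top+\kappa G_2$. Since $\alpha\to0$, we have $\|G_2G_2^\top/d-I\|_{\rm op}=o_s$. Therefore, in operator norm,
$$\frac{RR^\top}n=\frac{yy^\top}n+\frac I\omega+o_s .$$

**Lower bound on the risk.** For a weight $w$, put
$$\phi=\tanh(\tilde Xw),\qquad \nu=\frac{\|\phi\|^2}n,\qquad m=\frac{y\cdot\phi}n,\qquad w_\phi=\frac{R^\top\phi}{\|\phi\|^2+\lambda d}.$$
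Then $m^2\le\nu\le1$. Completing the square gives, uniformly in $w$,
$$\frac{\mathcal R-\|R\|^2}n=-1+\Big(\nu+\frac{\lambda d}n\Big)\|w-w_\phi\|^2+\frac{\nu-m^2+(1-\nu)/\omega}{\nu+1/\omega}+o_s .\tag{17}$$
The right side is at least $-1+c\|w-w_\phi\|^2+c(1-m^2)+o_s$, with $c$ depending only on $\omega$.

**A matching candidate.** Let $w_0=R^\top y/(n+\lambda d)$. Both $\|w_0\|^2$ and $w_0\cdot\mu$ equal $q+o_s$. Since $G_1$ is independent of $w_0$, we have $\|\tilde Xw_0\|^2\le Cn$, uniformly in small $s$. Restricting $\tilde X$ to $e^\perp$ shows that $\tilde X\tilde X^\top\succeq(\Delta d/2)I$ for small $s$.

Hence the equation $\tilde Xw=\alpha^{-1/4}y$ has a solution with $\|w-w_0\|^2\le C\sqrt\alpha$. At this point (17) equals $-1+o_s$.

Every near-minimizer thus has $m^2=1-o_s$ and $w=w_\phi+o_s$. The first relation gives $\|\phi\mp y\|^2/n=o_s$, and so $w=\pm w_0+o_s$.

**Test error.** We have
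$$\mathrm{mse}_\circ-\mathrm{mse}=2\beta\,(w\cdot\mu)\,\mathbb E[y\tanh(w\cdot\tilde x)]-\|w\|^2\,\mathbb E\tanh^2(w\cdot\tilde x).$$
Substituting $w=\pm w_0+o_s$ gives the stated limit. If $\Delta^2=1-\Delta$, the variable $Z$ of the theorem has mean and variance $q\Delta$, and the limit is $qT(q\Delta)$.

For the two baselines, note that $\gamma=s^{-2}$ and $\alpha\gamma=\omega$. Then $t_B\to1$, $s^2q_B\to q$ and $a_1\to(1-\Delta)/\Delta$. Consequently
$$\kappa^2\mathcal G_{\rm Bayes}\to q\,T\Big(q\,\frac{1-\Delta}\Delta\Big),$$
which equals $qT(q\Delta)$ when $\Delta^2=1-\Delta$. Corollary 2.5(c) gives $\kappa^2\mathcal G_{\rm unt}\le\alpha a_1^2\to0$. $\square$
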